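# Universality of the $1/\sqrt{2\pi e}$ Price of One More Observation, and Its Arithmetic Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1974 Le Cam asked how much information is contained in $r$ additional observations. The measure he used is the smallest total variation error $\delta(n,r)$ with which $n$ real observations can be turned into $n+r$, a task now called **sample amplification**. The error is known to have order $r/n$ in parametric models. To our knowledge, sharp constants for bounded $r$ have required invariance or exponential family structure, and they disagree: one Bernoulli observation is worth twice as much as one Gaussian observation.

We determine $\lim_n n\,\delta(n,r)$ for every fixed $r$ and every smooth $k$-parameter model on a compact convex parameter set. If the score is nonlattice, the limit is $r\gamma_k$, where $\gamma_k=(k/2e)^{k/2}/\Gamma(k/2)$ and $\gamma_1=1/\sqrt{2\pi e}$. Otherwise there can be an excess, which we identify through an unbiased rounding problem on the group generated by the score. When $r\to\infty$ and $r=o(n)$, we prove $\delta(n,r)\sim\gamma_kr/n$ in every regular model. The method follows Dey and Donoho's analysis of model collapse: a partly synthetic dataset is studied through its likelihood ratio against an entirely real one.

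## 1 Introduction

A statistician holds $n$ independent observations from an unknown member of $\{P_\theta:\theta\in\Theta\}$ and would like to have $n+r$. She may fit a model, generate synthetic data, and edit the real data as she pleases. The least error she can guarantee is

$$\delta(n,r)=\inf_{\mathsf K}\ \sup_{\theta\in\Theta}\ \big\|\mathsf K P_\theta^{n}-P_\theta^{n+r}\big\|,$$

where $\mathsf K$ ranges over Markov kernels and the norm is total variation. This is the deficiency studied by Le Cam (1974).

For a Gaussian mean, $n\,\delta(n,1)\to1/\sqrt{2\pi e}$. Regular models are asymptotically Gaussian, so one might expect this constant in all one-parameter models. But the Gaussian approximation typically has error of order $n^{-1/2}$, far larger than the quantity being measured. The Bernoulli model, where the constant doubles, shows that the difficulty is real.

**Question 1:** *Does the Gaussian constant hold in general models, such as the Cauchy location model, that have no sufficient statistic of fixed dimension?*

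**Question 2:** *Which models depart from it, and by exactly how much?*

A single formula answers both questions.

## 2 Related works and our contributions

### 2.1 Prior works

Torgersen (1972) computed deficiencies between translation experiments by invariance, including the Gaussian case. Le Cam (1974) gave a general bound of order $\sqrt{r/n}$. For one-parameter exponential families, Helgeland (1982) placed the limit points of $(n/r)\delta(n,r)$ between $\gamma_1$ and $2\gamma_1$, in our normalization. Mammen (1986) obtained the order $r/n$ under general dimensionality conditions. He also studied the gain in asymptotically Gaussian experiments, and identified the Gaussian and binomial families as opposite extremes. These two papers are the closest to ours, and we claim no priority for the exponential family cases they cover.

Axelrod, Garg, Sharan and Valiant (2020) introduced the name sample amplification. With Han (2024), they found the optimal dependence on dimension, up to constant factors, in many families. Their procedures use either sufficient statistics or synthetic points shuffled among the real ones. Awan and Cai (2020) observed that sampling from a fitted model inflates the variance of the refitted estimator, and corrected this by making the synthetic data nearly reproduce the original estimate. We use both shuffling and this balancing principle.

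Our starting point is Dey and Donoho (2024). To study training on accumulated synthetic data, they compare the actual law of the dataset with a reference law under which all points are real and iid. The likelihood ratio reduces to a function of a few asymptotically Gaussian statistics, which is why their $\pi^2/6$ bound does not depend on the model. They do not consider deficiencies.

### 2.2 Our contributions

We carry that comparison to the scale $1/n$. There the likelihood ratio of an edited dataset is one plus a centered Gaussian quadratic form, and the edit can be designed to make this form as small as possible.

Theorem 5.1 gives the resulting constant and proves that no kernel does better. It covers curved families, any fixed dimension, and scores that are lattice in some directions or at some parameter values only. Corollary 5.3 gives the universal constant under continuous differentiability in quadratic mean, with no moments beyond Fisher information.

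## 3 Background

### 3.1 Notations

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$; the older literature uses twice this norm. The vector $Z$ is standard normal in $\mathbb R^k$, with density $\phi$. For positive definite $H$, put $|x|_H^2=x^\top Hx$. The law $P_\theta$ has density $f_\theta$ with respect to a $\sigma$-finite measure $\mu$, score $\dot\ell_\theta$ and Fisher information $\mathcal I_\theta$. The standardized score is $s_\theta=\mathcal I_\theta^{-1/2}\dot\ell_\theta$.

### 3.2 Preliminaries

**The workflow.** Our amplifiers have the following form. Appendix A specifies the partition and the law in Step 3.

> **Workflow 1: Balanced augmentation**
>
> 1. Compute an estimate $t$ from the first $\lceil\varepsilon n\rceil$ observations. Output these observations unchanged.
> 2. Use $t$ to choose a partition $C_1,\dots,C_q$ of the sample space. Count the remaining observations in each cell.
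> 3. Draw $D\in\mathbb Z^q$ with $\sum_lD_l=r$, from a law depending on $t$ and the counts.
> 4. If $D_l>0$, add $D_l$ independent draws from $P_t(\cdot\mid C_l)$. If $D_l<0$, delete $|D_l|$ randomly chosen observations from $C_l$.
> 5. Output the edited sample in random order.

**The score group.** An edit changes the total score by a signed sum of scores. Accordingly, let $\Lambda_\theta(r)$ be the closure of

$$\Big\{\sum_im_iz_i:\ m_i\in\mathbb Z,\ \sum_im_i=r,\ z_i\in\operatorname{supp}\big(P_\theta\circ s_\theta^{-1}\big)\Big\},$$

where the sums are finite. Then $\Lambda_\theta(0)$ is a closed subgroup spanning $\mathbb R^k$, and $\Lambda_\theta(r)=rz_0+\Lambda_\theta(0)$ for any support point $z_0$. The score is *nonlattice* if $\Lambda_\theta(0)=\mathbb R^k$, or equivalently if $|\mathbb E_\theta e^{iu^\top s_\theta}|<1$ for all $u\ne0$. Put

$$\mathcal S_r(\theta)=\{\operatorname{Cov}\zeta:\ \zeta\in\Lambda_\theta(r)\text{ a.s.},\ \mathbb E\zeta=0,\ \mathbb E|\zeta|^2<\infty\}.$$

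This set is convex. It contains $rI$, since $\zeta$ may be a sum of $r$ independent scores. By Carathéodory's theorem, finitely supported $\zeta$ give the same set.

### 3.3 Assumptions

**Assumption 1.** The set $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior, and $\theta\mapsto P_\theta$ is injective on it. On a neighborhood of $\Theta$, the map $\theta\mapsto\sqrt{f_\theta}\in L^2(\mu)$ is continuously differentiable, with derivative $\frac12\dot\ell_\theta\sqrt{f_\theta}$, and $\mathcal I_\theta$ is nonsingular.

**Assumption 2.** The densities are positive, and $\log f_\theta(x)$ is three times continuously differentiable in $\theta$. At each $\theta_0\in\Theta$, its Hessian is square integrable under $P_{\theta_0}$ with mean $-\mathcal I_{\theta_0}$. Its third derivatives are bounded near $\theta_0$ by a $P_{\theta_0}$-integrable function.

**Comments on assumptions.** Assumption 1 is the usual notion of a regular parametric model, restricted to a compact set. Assumption 2 is a Cramér-type condition. We need it only to show that the arithmetic excess is unavoidable.

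## 4 Comparison of experiments and the Gaussian benchmark

Suppose the gain in a decision problem takes values in an interval of length $L$. Any rule for $n+r$ observations can be applied to an amplified sample. Hence the optimal Bayes gains satisfy

$$\mathcal G_{n+r}-\mathcal G_n\le L\,\delta(n,r).\tag{1}$$

So $\delta(n,r)$ bounds the worth of the extra data in all bounded decision problems at once (Le Cam, 1964).

For a symmetric matrix $A$, define

$$\Phi(A)=\tfrac14\,\mathbb E\big|Z^\top AZ-\operatorname{tr}A\big|.$$

This is the limit of $n\|N(0,I+A/n)-N(0,I)\|$. In the Gaussian shift model, the mean of $n$ observations has $1+r/n$ times the covariance it should have in a sample of size $n+r$. The benchmark is therefore $\Phi(rI)=r\gamma_k$, where

$$\gamma_k=\tfrac14\,\mathbb E|\chi_k^2-k|=\frac{(k/2e)^{k/2}}{\Gamma(k/2)}.$$

An edit that perturbs the total score by noise with covariance $\Sigma$ should replace $rI$ by $rI+\Sigma$. This suggests the constant

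$$\Gamma_r(\theta)=\inf_{\Sigma\in\mathcal S_r(\theta)}\Phi(rI+\Sigma).$$

## 5 Main results

### 5.1 Main Theorem

**Theorem 5.1.** *Fix $r\ge1$.*

*(a) Under Assumption 1, $\limsup_n n\,\delta(n,r)\le\sup_{\theta\in\Theta}\Gamma_r(\theta)$. Workflow 1 achieves this bound to within any given tolerance.*

*(b) Under Assumptions 1 and 2,*

$$\lim_{n\to\infty}n\,\delta(n,r)=\sup_{\theta\in\Theta}\Gamma_r(\theta).$$

**Remark.**

1. The model enters only through the sets $\Lambda_\theta(r)$. Skewness and statistical curvature make no separate contribution.
2. For a given tolerance, the number of observations added and deleted is bounded as $n\to\infty$.

### 5.2 Implication on universality

**Lemma 5.2.** *Under Assumption 1 there is a constant $C$ such that, for all $r\ge 1$ and $\theta\in\Theta$,*

$$r\gamma_k\le\Gamma_r(\theta)\le\min\{2r\gamma_k,\ r\gamma_k+C\}.$$

*Equality holds on the left if and only if $0\in\Lambda_\theta(r)$.*

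Thus a smooth model has the Gaussian constant exactly when $0\in\Lambda_\theta(r)$ for every $\theta$. The next result needs no smoothness beyond Assumption 1.

**Corollary 5.3.** *Under Assumption 1, let $1\le r_n=o(n)$. Then $\liminf_n(n/r_n)\,\delta(n,r_n)\ge\gamma_k$. If the score is nonlattice at every $\theta\in\Theta$, or if $r_n\to\infty$, then*

$$\delta(n,r_n)\sim\gamma_k\,r_n/n.$$

### 5.3 Implication on one-parameter models

**Lemma 5.4.** *Let $k=1$ and $\Lambda_\theta(r)=a(x+\mathbb Z)$, with $a>0$ and $0\le x<1$. Then*

$$\Gamma_r(\theta)=\frac{r+a^2x(1-x)}{\sqrt{2\pi e}}.$$

Every one-dimensional score is either nonlattice or of this form. For Bernoulli$(p)$ with $r=1$, we have $a^2=1/(p(1-p))$ and $x=1-p$. This recovers the factor two.

## 6 Examples

### 6.1 Linear Models

Consider location, location-scale or linear regression models with normal, logistic or Student errors, including Cauchy errors. Let any covariates be standard normal. For $u\neq0$, the function $u^\top s_\theta$ is continuous and nonconstant on a connected sample space with positive density. Its support is a nondegenerate interval, so the score is nonlattice. Hence $\delta(n,r)\sim\gamma_kr/n$ for all $1\le r=o(n)$.

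### 6.2 Logistic Models

Let $X\sim N(0,1)$ and $P(Y=1\mid X)=\pi(X)=(1+e^{-\alpha-\beta X})^{-1}$. The score is $(Y-\pi(X))(1,X)$.

If $\beta\ne0$, no nonzero linear combination of its coordinates is constant on $\{Y=1\}$. The score is then nonlattice, and $\Gamma_1=\gamma_2=1/e$.

If $\beta=0$, the first coordinate is a Bernoulli score, which forces $\Sigma_{11}\ge1$. The second coordinate is unrestricted. By reflection and convexity we may take $\Sigma$ diagonal, and Jensen's inequality shows that $\operatorname{diag}(1,0)$ is optimal. Therefore

$$\lim_n n\,\delta(n,1)=\begin{cases}1/e,&\Theta\cap\{\beta=0\}=\emptyset,\\ \Phi(\operatorname{diag}(2,1))\ge 3/(2e),&\text{otherwise.}\end{cases}$$

### 6.3 A Curved Multinomial Model

The genetic linkage model has cell probabilities $\big(\frac{2+\theta}4,\frac{1-\theta}2,\frac\theta4\big)$. Two differences of its score values have ratio $2(1-\theta)/(2+\theta)$. Hence $\Gamma_1(\theta)=\gamma_1$ at every irrational $\theta$.

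At $\theta=1/2$ the score values are $0.4,-2,2$. They generate the coset $0.4+0.8\mathbb Z$, and the information is $1.6$. So $\Gamma_1(1/2)=1.1\,\gamma_1$, and $\Gamma_1$ is discontinuous in this analytic model.

## 7 On the proof of Theorem 5.1

**Motivation.** Approximating the amplified law and the real law separately would lose too much. We approximate their ratio, whose departure from one is already of order $1/n$. The ordinary central limit theorem under the reference law then suffices.

**Architecture of the upper bound.** The vector $D$ is chosen to disturb the total score as little as arithmetic permits. It may disturb other statistics much more. Those disturbances lie in directions orthogonal to the model, where the sample's deviation from its expectation is observable. A small feedback term in the law of $D$ cancels them.

**Architecture of the lower bound.** We build an estimation problem whose permitted answers lie on a grid. The grid is placed so that the best unconstrained answer from $n$ observations falls in a hole, and $r$ more observations move it nearer to a grid point. In a curved model, the right placement depends on the observed information. The statistician is therefore also rewarded for reporting that matrix, and her report determines the grid.

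## 8 Discussion

To first order, the worth of a few extra observations in a smooth model is fixed by the dimension and the score group. Our results keep $k$ fixed and $\Theta$ compact, and we make no claim of uniformity beyond that.

For bounded $r$, lattice models that violate Assumption 2 are not fully resolved. In the Laplace location model we obtain the limit $r\gamma_1$ for even $r$, but only the bounds $r\gamma_1$ and $(r+1)\gamma_1$ for odd $r$.

## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Awan, J. and Cai, Z. (2020). One step to efficient synthetic data. arXiv:2006.02397.
- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.
- Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* 52.
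- Dey, A. and Donoho, D. (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812.
- Helgeland, J. (1982). Additional observations and statistical information in the case of 1-parameter exponential distributions. *Z. Wahrsch. Verw. Gebiete* 59.
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2.
- Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* 14.
- Torgersen, E. (1972). Comparison of translation experiments. *Ann. Math. Statist.* 43.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A. Proof of Theorem 5.1(a)

### A.1 Setting the stage

**Lemma A.1.** *There are finitely valued estimators $t\in\Theta$, based on $j$ observations, with $P_\theta^j(|t-\theta|>x)\le Ce^{-cjx^2}$ for all $\theta\in\Theta$ and $x>0$.*

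*Proof.* Two distinct parameters are separated by the probability of some set, and the same set separates nearby pairs. At any $\theta$, the vectors $\nabla P_\theta(A)=\int_A\dot\ell_\theta\,dP_\theta$ span $\mathbb R^k$. So the probabilities of some $k$ sets form a bi-Lipschitz chart near $\theta$. Compactness of $\Theta^2$ gives finitely many sets with

$$\max_i|P_\theta(A_i)-P_{\theta'}(A_i)|\ge c|\theta-\theta'|\quad\text{on }\Theta^2.$$

Take the minimum distance estimator based on their empirical frequencies, and apply Hoeffding's inequality. ∎

Fix $\theta_0\in\Theta$, and write $P=P_{\theta_0}$ and $s=s_{\theta_0}$. For a finite partition, put

$$p_l=P(C_l),\qquad s_l=\mathbb E[s\mid C_l],\qquad\sigma_l^2=\mathbb E\big[|s-s_l|^2\mid C_l\big].$$

**Lemma A.2.** *Let $\Sigma\in\mathcal S_r(\theta_0)$ and $\eta>0$. There are a partition with all $p_l>0$ and a finitely supported random $D\in\mathbb Z^q$ such that:*

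1. *$\sum_lD_l=r$, $\mathbb ED=rp$, and $\operatorname{Cov}D$ has rank $q-1$;*
2. *$\|\operatorname{Cov}(\sum_lD_ls_l)-\Sigma\|\le\eta$;*
3. *$\sum_l(p_l+\bar d_l^{\,2}/p_l)\,\sigma_l^2\le\eta$, where $\bar d_l=\mathbb E\max(D_l,0)$.*

*Proof.* Take a finitely supported $\zeta$ realizing $\Sigma$. We may assume $\Sigma$ is nonsingular: with arbitrarily small probability, add to $\zeta$ a randomly signed member of a basis of $\mathbb R^k$ contained in $\Lambda_{\theta_0}(0)$.

Let $\tau>0$. Choose finitely many distinct support points $z_i$ and integers $m_i=m_i(\zeta)$ with $\sum m_i=r$ and $|\sum m_iz_i-\zeta|\le\tau$. Let $A_i=\{|s-z_i|<\tau'\}$, with $\tau'$ so small that these sets are disjoint and $\tau'\sum|m_i|\le\tau$ always. Each $A_i$ has positive probability.

Consider any partition into cells of positive probability in which each $A_i$ is a union of cells, up to null sets. For each $i$, choose a cell in $A_i$ with probability $p_l/P(A_i)$ and assign it the integer $m_i$. Call the resulting vector $D'$. Then $Y=\sum D'_ls_l$ satisfies $|Y-\zeta|\le2\tau$. Reweight the law of $D'$ by

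$$1-(\mathbb EY)^\top(\operatorname{Cov}Y)^{-1}(Y-\mathbb EY)=1+O(\tau).$$

After reweighting, $\mathbb EY=0$ and $\operatorname{Cov}Y=\Sigma+O(\tau)$, with constants depending only on the law of $\zeta$. Fix $\tau$ so that the weights are positive and the covariance error is at most $\eta/2$. Then $\mathbb E|D_l'|\le Kp_l$, with $K$ independent of the partition. Since $s\in L^2(P)$, we can now fix the partition so that

$$\big(1+(r+2K+1)^2\big)\sum_lp_l\sigma_l^2\le\eta.$$

It remains to correct the mean. The vector $e=rp-\mathbb ED'$ satisfies

$$\sum_l e_l=0,\qquad\sum_l e_ls_l=0,\qquad|e_l|\le(r+K)p_l.$$

For large $L$, round the first $q-1$ coordinates of $Le$ to adjacent integers, independently and without bias. Add independent random signs to them, and choose the last coordinate to make the sum zero. The resulting vector has mean $Le$ and covariance of rank $q-1$. Its distance from $Le$ is bounded independently of $L$.

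Let $D''$, independent of $D'$, equal this vector with probability $1/L$ and zero otherwise. Then

$$\mathbb ED''=e,\qquad\mathbb E\Big|\sum_l D_l''s_l\Big|^2=O(1/L),\qquad\mathbb E|D_l''|\le|e_l|+O(1/L).$$

For large $L$, the vector $D=D'+D''$ has $\bar d_l\le(r+2K+1)p_l$ and satisfies all three claims. ∎

### A.2 The edit near $\theta_0$

Fix $0<\varepsilon<1/2$, and use coordinates with $\mathcal I_{\theta_0}=I$. Choose $\Sigma\in\mathcal S_r(\theta_0)$ with $\Phi(rI+\Sigma)<\Gamma_r(\theta_0)+\varepsilon/2$. Apply Lemma A.2 with a small $\eta\le\varepsilon^3$.

Write $p(\theta)=(P_\theta(C_l))_l$, a $C^1$ function, and $E=\{x\in\mathbb R^q:\sum x_l=0\}$. Let $\pi$ be the law of $D$. For small $x\in E$,

$$\pi_x(d)=\pi(d)\big[1+(d-rp(\theta_0))^\top(\operatorname{Cov}D)^{-1}x\big]$$

is a probability law with mean $rp(\theta_0)+x$. The inverse is taken on $E$.

For $t$ near $\theta_0$, make the following definitions.

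- The law $\pi^t=\pi_{r(p(t)-p(\theta_0))}$, which has mean $rp(t)$.
- The inner product $\langle x,y\rangle=\sum_lx_ly_l/p_l(t)$.
- The orthogonal projection $\Pi$ of $E$ onto the range of the derivative $\dot p(t)$, and $\Pi'=I-\Pi$.
- The self-adjoint operator $V$ on $E$ with $\langle x,Vx\rangle=\operatorname{Var}_{\pi^t}\langle D,x\rangle$.

The feedback operator is

$$M=r\Pi+\tfrac r2\Pi'-\tfrac12\Pi'V\Pi'-\Pi V\Pi'.$$

It satisfies

$$(M-rI)\Pi=0,\qquad V-rI+M+M^*=r\Pi+\Pi V\Pi=:A_t.\tag{2}$$

In Step 3 of Workflow 1, with $\hat p$ the observed cell frequencies, draw $D$ from $\pi_x$ with

$$x=r(p(t)-p(\theta_0))+M(\hat p-p(t)).$$

If this is not a probability law, or if a deletion is impossible, output an arbitrary sample.

Regard $A_t$ as a $k\times k$ matrix in an orthonormal basis of the range of $\Pi$. At $t=\theta_0$, tangent vectors have the form $(p_l\,s_l^\top h)_l$. Hence

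$$A_{\theta_0}=rI+\bar{\mathcal I}^{-1/2}\operatorname{Cov}\Big(\sum_l D_ls_l\Big)\bar{\mathcal I}^{-1/2},\qquad\bar{\mathcal I}=\sum_l p_ls_ls_l^\top,\qquad\|\bar{\mathcal I}-I\|\le\eta.$$

Let $h_l$ be the $L^2$ distance between the root densities of $P_t(\cdot\mid C_l)$ and $P_\theta(\cdot\mid C_l)$. The conditional root density is $C^1$ in the parameter, and its derivative at $\theta_0$ has norm at most $\sigma_l/2$.

Take $\eta$ small, and then a small closed ball $U$ around $\theta_0$. By continuity, for $t,\theta\in U$ we have $\frac12\pi\le\pi^t\le2\pi$, $p_l(\theta)\ge\frac34p_l$, and

$$\Phi(A_t)\le\Gamma_r(\theta_0)+\varepsilon,\qquad\sum_l(p_l+\bar d_l^{\,2}/p_l)\,h_l^2\le\eta|t-\theta|^2.\tag{3}$$

### A.3 The likelihood ratio of the counts

Condition on the pilot sample. Suppose that $t,\theta\in U$ and $|t-\theta|\le n^{-2/5}$. All estimates below are uniform over such pairs. The arbitrary output is used with exponentially small probability, and we ignore it.

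Put $m=n-\lceil\varepsilon n\rceil$ and $N=m+r$. The reference law is $P_\theta^N$. For output counts $\nu$, write

$$v=\nu/N-p(\theta),\qquad u_l=v_l/p_l(\theta),\qquad\Delta=p(\theta)-p(t).$$

Under both the actual and the reference law, $|v|\le n^{-2/5}$ except with probability $O(e^{-cn^{1/5}})$. We work in this region.

For fixed $j\in\mathbb Z$, we have $a!/(a-j)!=a^j\big(1-j(j-1)/(2a)+O(a^{-2})\big)$. The ratio of multinomial probabilities is therefore

$$\frac{\operatorname{Mult}_{m,p(\theta)}(\nu-d)}{\operatorname{Mult}_{N,p(\theta)}(\nu)}=1+d^\top u+\frac12\Big[(d^\top u)^2-\sum_ld_lu_l^2\Big]+\frac{c_d}m+O(n^{-6/5}),\tag{4}$$

where $c_d$ is bounded and does not depend on $\nu$.

The likelihood ratio $R(\nu)$ of the output counts is the sum over $d$ of (4) times $\pi_x(d)$, with $x$ evaluated at $\hat p=(\nu-d)/m$. Here

$$\hat p-p(t)=v+\Delta+\frac{rp(\theta)-d}{m}+O(n^{-7/5}).$$

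Use the formula for the mean of $\pi_x$, and note that $p(t)^\top u=-\Delta^\top u$. This gives

$$R=1-r\Delta^\top u+u^\top M(v+\Delta)+\frac12\Big[\operatorname{Var}_{\pi^t}(D^\top u)-r\sum_lp_l(t)u_l^2\Big]+\frac cm+O(n^{-6/5}),$$

with $c$ bounded and independent of $\nu$. Replacing $u_l$ by $v_l/p_l(t)$ changes only the remainder. By (2),

$$R=1+\langle v,(M-rI)\Delta\rangle+\tfrac12\langle v,A_tv\rangle+\frac cm+O(n^{-6/5}).$$

Since $p$ is $C^1$, (2) also gives $(M-rI)\Delta=o(|t-\theta|)$.

Under the reference law, $\sqrt N\,v$ is centered, has bounded fourth moments, and is asymptotically standard normal on $(E,\langle\cdot,\cdot\rangle)$. Uniformity follows by passing to convergent subsequences of $(t,\theta)$. Since $R$ integrates to $1-o(1/n)$ over our region, $c=-\frac12\operatorname{tr}A_t+o(1)$. The total variation error of the counts is thus at most

$$\frac{\Phi(A_t)}m+o(n^{-1})\big(1+\sqrt n\,|t-\theta|\big).\tag{5}$$

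### A.4 The likelihood ratio inside the cells

Let $P_l=P_\theta(\cdot\mid C_l)$ and $Q_l=P_t(\cdot\mid C_l)$. Let $g_l$ be the $P_l$-density of the absolutely continuous part of $Q_l$, and set

$$\psi_l=\min(g_l,4)-\int\min(g_l,4)\,dP_l.$$

The singular part and the set $\{g_l>4\}$ together have $Q_l$-mass at most $4h_l^2$. Also $|\min(g,4)-1|\le3|\sqrt g-1|$. So $(1+\psi_l)P_l$ is a probability law within $4h_l^2$ of $Q_l$, and $\|\psi_l\|_{L^2(P_l)}\le3h_l$.

Condition on the cell labels $l(1),\dots,l(N)$ of the output. Given $\nu$, these are uniformly arranged under both laws. By (4), for large $n$ the conditional law of $D$ is at most $3\pi$. Drawing the synthetic points from $(1+\psi_l)P_l$ in place of $Q_l$ therefore costs at most $12\sum_l\bar d_lh_l^2$.

After this replacement, the conditional likelihood ratio is

$$\sum_{F\subset\{1,\dots,N\}}\mathbb P(\text{all positions in }F\text{ are synthetic}\mid\text{labels})\prod_{i\in F}\psi_{l(i)}(X_i).$$

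The summands are orthogonal under the reference law, and the empty set contributes $1$.

A singleton in cell $l$ has coefficient at most $3\bar d_l/\nu_l$, and $\nu_l\ge mp_l/2$. So the singletons have total squared norm at most $162\sum_l\bar d_l^{\,2}h_l^2/(mp_l)$.

Sets of size $j\ge2$ have coefficients $O(n^{-j})$, which vanish beyond a fixed $j$. Together they have norm $O(\max_lh_l^2/n)=o(1/n)$.

By (3) and $\bar d_l\le p_l+\bar d_l^{\,2}/p_l$, the conditional error is at most

$$C\big(\eta|t-\theta|^2+\sqrt{\eta/n}\,|t-\theta|\big)+o(1/n),\tag{6}$$

with $C$ an absolute constant.

### A.5 Conclusion

Carry out this construction at every $\theta_0$. Cover $\Theta$ by finitely many of the open balls concentric with the balls $U$ and of half their radius. In Step 2, use the scheme of the first such ball containing $t$.

By Lemma A.1, $|t-\theta|\le n^{-2/5}$ except with probability $o(1/n)$. For large $n$, both $t$ and $\theta$ then lie in the chosen $U$. Moreover $\mathbb E|t-\theta|^2\le C/(\varepsilon n)$. Here $C$ depends only on the model, since the coordinate changes are uniformly bounded.

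The pilot has its correct law, so the total error is at most the expectation of (5) plus (6), up to $o(1/n)$. As $\eta\le\varepsilon^3$,

$$\limsup_n n\,\delta(n,r)\le\frac{\sup_\theta\Gamma_r(\theta)+\varepsilon}{1-\varepsilon}+C'\varepsilon.$$

Let $\varepsilon\to0$. ∎

## Appendix B. Proof of Theorem 5.1(b)

Fix $\theta_0\in\Theta$. By part (a), it suffices to show that $\liminf_n n\,\delta(n,r)\ge\Gamma_r(\theta_0)$. Choose coordinates with $\theta_0=0$ and $\mathcal I_0=I$. Write $s=s_0$, $\Lambda=\Lambda_0(0)$ and $\mathcal S=\mathcal S_r(0)$. Fix a support point $z_0$ of the score, and put $z=rz_0$.

### B.1 Two dual objects

**A gain function.** The function $\Phi$ is convex and invariant under orthogonal conjugation. Averaging over the orthogonal group gives

$$\Phi(A)\ge\gamma_k\operatorname{tr}(A)/k\qquad(A\succeq0).\tag{7}$$

So $\Phi$ attains its minimum over the closure of $rI+\mathcal S$, at some $A_*\succ0$.

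For bounded $w$, put $H_w=\mathbb E[w(Z)(I-ZZ^\top)]$. Let $w_*$ be the indicator of $\{y:y^\top A_*y<\operatorname{tr}A_*\}$, and let $H_*=H_{w_*}$. Then $\Phi(A_*)=\frac12\operatorname{tr}(H_*A_*)$. By dominated convergence, the gradient of $\Phi$ at $A_*$ is $H_*/2$. First-order optimality gives

$$\tfrac12\operatorname{tr}\big(H_*(rI+\Sigma)\big)\ge\Gamma_r(0)\qquad(\Sigma\in\mathcal S).$$

In an eigenbasis of $A_*$, the matrix $H_*$ is diagonal. Its diagonal is positive, because $\int_{-a}^a(1-y^2)e^{-y^2/2}dy=2ae^{-a^2/2}$.

Fix $0<\varepsilon<1$. Approximate $w_*$ by $w(y)=\chi(y^\top A_*y)$, where $\chi$ is smooth, nonincreasing, $[0,1]$-valued and eventually zero. We can arrange that $H:=H_w\succeq(1-\varepsilon)H_*$. With $m_H=\inf_{\Sigma\in\mathcal S}\operatorname{tr}(H\Sigma)$,

$$\tfrac12(r\operatorname{tr}H+m_H)\ge(1-\varepsilon)\Gamma_r(0).\tag{8}$$

The function $g(\alpha)=\int w(y-\alpha)\phi(y)\,dy$ is even, and its Hessian at zero is $-H$. Anderson's theorem (1955) states that the standard Gaussian measure of a symmetric convex set does not increase as the set is translated along a ray from the origin. So $g$ is nonincreasing along rays. Consequently, on each bounded set,

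$$g(\alpha)\le g(0)-c'|\alpha|^2\quad\text{for some }c'>0.\tag{9}$$

**A hole in the group.** Put $\rho(x)=\min_{\lambda\in\Lambda}|x-\lambda|_H^2$. We claim that some $c\in\mathbb R^k$ satisfies

$$\rho(c)-\rho(c+z)\ge m_H.\tag{10}$$

The argument is the classical lifting behind Delaunay's empty spheres. The function

$$F(x)=\inf\{\mathbb E|\zeta|_H^2:\ \zeta\in z+\Lambda,\ \mathbb E\zeta=x\}$$

is convex, and it is finite because $\Lambda$ spans $\mathbb R^k$. Also $F(0)=m_H$. Let $2H\xi$ be a subgradient at zero. For $y\in z+\Lambda$,

$$|y|_H^2\ge F(y)\ge m_H+2\xi^\top Hy.$$

Hence $\rho(\xi-z)\ge m_H+|\xi|_H^2\ge m_H+\rho(\xi)$. Take $c=\xi-z$.

### B.2 The decision problem

Define a cubic form and a vector by

$$\kappa(h)=\tfrac16\,\mathbb E_0\nabla^3\log f_0(X)[h,h,h],\qquad v_0=-H^{-1}\int\kappa\,\phi\,\nabla w.$$

Choose a smooth even function $U$, with values in the symmetric matrices and support in that of $w$, such that

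$$\int U\phi=0,\qquad\int U(y)\,\tfrac12y^\top Jy\,\phi(y)\,dy=J\quad\text{for all symmetric }J.$$

Its entries can be taken to be $w$ times even polynomials of degree at most two, since the weight $w\phi$ defines an inner product on these polynomials.

Let $w$ be supported in $\{|y|\le R_0\}$, and fix large $R$ and $K$. The sets $\sqrt n\,\Theta$ increase with $n$, because $\Theta$ is convex and contains $0$. So some fixed closed ball $\mathcal B$ of radius $R$ lies in $\sqrt n\,\Theta$ for all large $n$, even if $0$ is a boundary point. Let $\mathcal B_1$ and $\mathcal B_2$ be the concentric closed balls of radii $R-R_0$ and $R-R_0-1$.

The prior is $\theta=h/\sqrt n$, with $h$ uniform on $\mathcal B$. An action is a pair $(a,b)$, where $a\in\mathcal B_1$ and $b$ is a symmetric matrix of Frobenius norm $|b|\le K$, subject to

$$\sqrt n\,a-ba+\nabla\kappa(a)-v_0+c-nz_0\in\Lambda.\tag{11}$$

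Its gain is

$$w(h-a)+n^{-1/4}\operatorname{tr}\big(bU(h-a)\big)-n^{-3/4}\,\frac{|b|^2\,w(h-a)}{2g(0)}.\tag{12}$$

The gain ranges over an interval of length at most $1+o(1)$. The action set is compact, and it is nonempty for large $n$ by the fixed point argument in B.4. Measurable Bayes actions therefore exist.

### B.3 Expansion under the reference law

All probabilities now refer to iid sampling from $P_0$. Put

$$Z_n=n^{-1/2}\sum_{i\le n}s(X_i),\qquad B_n=n^{-1/2}\sum_{i\le n}\big(\nabla^2\log f_0(X_i)+I\big).$$

Both are tight. By Assumption 2, the log likelihood ratio of $h/\sqrt n$ against $0$ satisfies, uniformly on $\mathcal B$,

$$L_n(h)=h^\top Z_n-\tfrac12|h|^2+n^{-1/2}\big[\tfrac12h^\top B_nh+\kappa(h)+o_p(1)\big].$$

Set $J_n=B_n+\nabla^2\kappa(Z_n)$ and $\beta_n=J_nZ_n-\nabla\kappa(Z_n)$. We work on the event

$$\mathcal E_n=\{Z_n\in\mathcal B_2,\ |J_n|\le K-1\}.$$

Substitute $y=h-Z_n$ and use $\nabla^2\kappa(x)x=2\nabla\kappa(x)$. Then

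$$e^{L_n(h)}=\omega_n\,\phi(y)\Big(1+n^{-1/2}\big[\beta_n^\top y+\tfrac12y^\top J_ny+\kappa(y)+o_p(1)\big]\Big),\tag{13}$$

where $\omega_n=(1+o_p(1))/\phi(Z_n)$ does not depend on $h$.

Let $W_n(a,b)$ be the integral of (12) against $e^{L_n(h)}dh/\omega_n$ over $\mathcal B$, which contains the support of the gain. Write $\alpha=a-Z_n$. Let $q_n(y)$ denote the square bracket in (13), including its remainder. Parity and integration by parts give

$$\int U(y-\alpha)\phi(y)\,dy=O(|\alpha|^2),\qquad b_n:=\int Uq_n\phi=J_n+o_p(1),$$

$$-\int q_n\phi\,\nabla w=H(\beta_n+v_0)+o_p(1).$$

Derivatives in $\alpha$ fall on the smooth functions $w$ and $U$. So, uniformly over actions,

$$\begin{aligned}W_n(a,b)={}&\text{const}_n+g(\alpha)-g(0)+n^{-1/2}\alpha^\top\big[H(\beta_n+v_0)+o_p(1)\big]\\&-\tfrac12n^{-3/4}|b-b_n|^2+O_p\big(n^{-1/4}|\alpha|^2+n^{-3/4}|\alpha|+n^{-5/4}\big),\end{aligned}\tag{14}$$

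where $\text{const}_n$ does not depend on the action.

### B.4 Locating the Bayes action

Put $x(a)=\sqrt n(a-Z_n)-\beta_n-v_0$. Since $\sqrt nZ_n-nz_0\in\Lambda$ almost surely, (11) is equivalent to

$$a=Z_n+n^{-1/2}\big(\lambda-c+v_0+ba-\nabla\kappa(a)\big)\quad\text{for some }\lambda\in\Lambda.\tag{15}$$

Suppose $\lambda\in\Lambda$ is $O_p(1)$, $|b|\le K$, and $b=J_n+o_p(1)$. With probability tending to one, the right side of (15) maps the closed unit ball around $Z_n$ into itself. Brouwer's theorem then gives an action $(a,b)$, and it satisfies

$$x(a)=\lambda-c+o_p(1).\tag{16}$$

Let $(\hat a,\hat b)$ be the Bayes action for $n$ observations. Compare it with the action just constructed for $b=b_n$ and $\lambda=0$, whose value in (14) is $\text{const}_n+O_p(1/n)$. By (9) and (14),

$$\hat a-Z_n=O_p(n^{-1/2}),\qquad\hat b-b_n=O_p(n^{-1/8}).$$

Thus $\hat x=x(\hat a)$ is tight. By (15), $\hat x+c$ is within $o_p(1)$ of $\Lambda$. Therefore

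$$|\hat x|_H^2\ge\rho(c)-o_p(1).\tag{17}$$

### B.5 The gain from $r$ more observations

Let $T=\sum_{i=n+1}^{n+r}s(X_i)$. It lies in $z+\Lambda$, is independent of the first $n$ observations, and has mean zero and covariance $rI$.

The new observations add $n^{-1/2}(h^\top T+o_p(1))$ to $L_n(h)$. So (13) and (14) hold for the enlarged sample with $\beta_n+T$ in place of $\beta_n$. Denote the corresponding quantities by $\omega_n'$ and $W_n'$.

Choose $\lambda\in\Lambda$ nearest to $c+T$ in $|\cdot|_H$. By (16), there is an action $(a',\hat b)$ with

$$|x(a')-T|_H^2=\rho(c+z)+o_p(1).$$

The two actions $(a',\hat b)$ and $(\hat a,\hat b)$ share the same matrix, so the penalty on $b$ in (14) cancels between them. Consequently

$$\mathcal D_n:=n\,\omega_n'\big[\max W_n'-W_n'(\hat a,\hat b)\big]\ \ge\ \frac{|\hat x-T|_H^2-\rho(c+z)}{2\phi(Z_n)}-o_p(1)\quad\text{on }\mathcal E_n.\tag{18}$$

The product $\omega_n'W_n'$ is simply the gain integrated against the likelihood ratio. So $\mathcal D_n$ is defined and nonnegative everywhere, and

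$$n(\mathcal G_{n+r}-\mathcal G_n)=\mathbb E_0\mathcal D_n/\operatorname{vol}\mathcal B.$$

Restrict this expectation to the event

$$\mathcal E_n'=\mathcal E_n\cap\{|\hat x|\le K',\ |\hat x|_H^2\ge\rho(c)-\varepsilon'\},$$

which depends only on the first $n$ observations. On it, the fraction in (18) is uniformly integrable. Since $\mathcal D_n\ge0$, the $o_p(1)$ term costs only $o(1)$ in expectation. Averaging over $T$ and using (10),

$$\mathbb E_0\mathcal D_n\ge\tfrac12(r\operatorname{tr}H+m_H-\varepsilon')\ \mathbb E_0\frac{\mathbf 1_{\mathcal E_n'}}{\phi(Z_n)}-o(1).$$

Let $n\to\infty$, then $K'\to\infty$, then $\varepsilon'\to0$, and then $K\to\infty$. By tightness, (17) and the central limit theorem, the last expectation tends to $\operatorname{vol}\mathcal B_2$. Now (1) and (8) give

$$\liminf_n n\,\delta(n,r)\ge(1-\varepsilon)\,\Gamma_r(0)\,\frac{\operatorname{vol}\mathcal B_2}{\operatorname{vol}\mathcal B}.$$

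Let $R\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C. Proofs of the implications

### C.1 Proof of Lemma 5.2

By (7), $\Phi(rI+\Sigma)\ge\gamma_k(r+\operatorname{tr}\Sigma/k)$. Also $\operatorname{tr}\Sigma\ge\operatorname{dist}(0,\Lambda_\theta(r))^2$, and $\zeta=0$ is allowed when $0\in\Lambda_\theta(r)$. This proves the lower bound and its equality case. Taking $\Sigma=rI$ gives the bound $2r\gamma_k$.

Under Assumption 1, the law of $s_\theta$ is weakly continuous in $\theta$. So any $k+1$ affinely independent support points have nearby counterparts at nearby parameters. By compactness, every $\Lambda_\theta(0)$ contains a basis $v_1,\dots,v_k$ of $\mathbb R^k$ of uniformly bounded length.

Round the origin without bias to $rz_0+\sum_i\mathbb Zv_i$, independently in each coordinate. This gives $\operatorname{tr}\Sigma\le\frac14\sum|v_i|^2$. Finally, $\Phi(rI+\Sigma)\le r\gamma_k+\frac12\operatorname{tr}\Sigma$. ∎

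### C.2 Proof of Corollary 5.3

Passing observations through unchanged shows that $\delta(n,r)$ is nonincreasing in $n$. Deleting outputs shows that it is nondecreasing in $r$. Composing kernels then gives the standard inequality

$$\delta(n,jr)\le j\,\delta(n,r).\tag{19}$$

*Upper bounds.* In the nonlattice case, $\delta(n,r_n)\le r_n\delta(n,1)\le(\gamma_k+o(1))r_n/n$.

If $r_n\to\infty$, use $\delta(n,r_n)\le\lceil r_n/r\rceil\delta(n,r)$ with $r$ fixed. Theorem 5.1(a) and Lemma 5.2 give $\limsup_n(n/r_n)\delta(n,r_n)\le\gamma_k+C/r$. Let $r\to\infty$.

*Lower bound.* Take an interior point of $\Theta$ as the origin, with $\mathcal I_0=I$. We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Under differentiability in quadratic mean, it implies that any estimators $T_n$ satisfy

$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{h\in F}\ P^n_{h/\sqrt n}\big(|\sqrt nT_n-h|^2>k\big)\ge\mathbb P(\chi_k^2>k).$$

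Put $j_n=\lceil\varepsilon n/r_n\rceil$ and $N=n+j_nr_n$, so that $N/n\to1+\varepsilon$. Amplify to size $N$ with error at most $\delta(n,j_nr_n)+1/n$. Let $T_n$ be the average of $s_0$ over the output.

On a real sample of size $N$ from $P_{h/\sqrt n}$, Le Cam's third lemma shows that $\sqrt nT_n-h$ is asymptotically centered normal with covariance $I/(1+\varepsilon)$. Hence

$$\liminf_n\delta(n,j_nr_n)\ge\mathbb P\big(k<\chi_k^2\le(1+\varepsilon)k\big).$$

By (19), $\liminf_n(n/r_n)\delta(n,r_n)$ is at least this probability divided by $\varepsilon$. As $\varepsilon\to0$, the ratio tends to $k$ times the $\chi_k^2$ density at $k$, which equals $\gamma_k$. ∎

### C.3 Proof of Lemma 5.4

When $k=1$, $\Phi(r+\Sigma)=\gamma_1(r+\Sigma)$. Every $\zeta\in a(x+\mathbb Z)$ satisfies $(\zeta-ax)(\zeta-a(x-1))\ge0$. If $\mathbb E\zeta=0$, taking expectations gives $\mathbb E\zeta^2\ge a^2x(1-x)$. The centered law on $\{a(x-1),ax\}$ attains this bound. ∎
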